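# Optimal Sample Complexity of Learning Safety Constraints from Demonstrations with Unknown Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many demonstrations with unknown rewards are needed to act safely and optimally in a Constrained Markov Decision Process (CMDP) with $n$ unknown linear constraints on $d$ features. The guarantee of Lindner et al. (2024) for their algorithm CoCoRL grows with the number of vertices of the true safe set, which can be of order $n^{\lfloor d/2\rfloor}$ or larger. We prove that after $k$ optimal demonstrations, CoCoRL has expected regret $O(k^{-2/(d-1)})$ for $d\ge3$, whatever the safe set and the reward distribution. We also find its rate for Boltzmann-rational demonstrations. No learner that is always safe can improve either rate. We then remove the exponential dependence on $d$. Given sample rewards that are *not paired* with demonstrations, $\Theta(\frac{nd}{\delta}\log\frac n\delta)$ demonstrations are necessary and sufficient to be safe and exactly optimal with probability $1-\delta$. Without such rewards, or with certain safety, exponentially many are necessary.

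## 1 Introduction

Safety constraints are hard to write down, but easy to observe in the behavior of people who pursue different goals. Lindner et al. (2024) formalize this as inferring the shared constraints of a CMDP from demonstrations with unknown rewards. Their algorithm, CoCoRL, optimizes over the convex hull of the demonstrations and is therefore always safe. Their main convergence result (Theorem 3) gives zero regret with probability $1-\delta$ after
$$k\ \ge\ \frac{\log(\delta/N)}{\log(1-\delta/N)}\ \approx\ \frac N\delta\log\frac N\delta \tag{1}$$
optimal demonstrations, where $N$ bounds the number of vertices of the true safe set. This number can be exponential in the dimension, and it is infinite if the safe set is curved. We know of no later improvement of (1).

A learner often has one more resource. A driving system may not know what any recorded driver wanted, yet it sees the requests of its own passengers. Such *unpaired rewards* require no expert, and we show that they reduce the number of demonstrations exponentially.

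**Contributions.** (1) We prove minimax optimal rates for CoCoRL in its original setting, for optimal and for Boltzmann-rational demonstrations (Section 4.1). (2) We give a learner that uses unpaired rewards and needs a number of demonstrations nearly linear in $nd$, and we prove a lower bound that matches up to a universal constant (Section 4.2). (3) We show that this gain requires both information about the rewards and a small risk of being unsafe (Sections 3.2 and 4.1). The table summarizes the results for optimal demonstrations.

| | Safety | Unpaired rewards | Demonstrations for regret $\le\epsilon$ with probability $1-\delta$ |
|---|---|---|---|
| Lindner et al. | always | no | $O(\frac N\delta\log\frac N\delta)$ |
| Theorem 1 | always | either | $\Theta\big(\frac1\delta\min\{N,(\Theta(1)/\epsilon)^{(d-1)/2}\}\big)$ |
| Proposition 2 | probability $1-\delta$ | no | at least $(12\epsilon)^{-(d-2)/2}$, for $\delta<\frac18$ |
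| Theorems 3, 4 | probability $1-\delta$ | yes | $\Theta(\frac{nd}\delta\log\frac n\delta)$, for $\epsilon=0$ |

## 2 Background

**CMDPs with linear features.** A policy $\pi$ has feature expectations $\mathbf f(\pi)=\mathbb E_\pi\sum_t\gamma^t\mathbf f(s_t,a_t)\in\mathbb R^d$. A linear reward $\theta$ gives return $\theta\cdot\mathbf f(\pi)$, and a linear constraint reads $\phi\cdot\mathbf f(\pi)\le\xi$. We identify policies with their feature expectations. These form a set $K$, which we assume compact and convex, as it is in every finite CMDP. Conversely, every polytope $K$ arises from a CMDP with one state and one action per vertex.

**The sphere.** Let $d\ge2$, and let $|\cdot|$ be the Euclidean norm. We use three facts.

- **(S1)** A cap of Euclidean radius $r\le2$ on $S^{d-1}$ has normalized measure at least $\frac12(r/2)^{d-1}$ (Ball, 1997, Lemma 2.3).
- **(S2)** For $r\le1$, the sphere splits into at most $2(4/r)^{d-1}$ Borel cells of diameter at most $2r$. To see this, apply (S1) to the disjoint caps of radius $r/2$ around a maximal $r$-separated set.
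- **(S3)** There are at least $r^{-(d-1)}$ unit vectors with pairwise distances at least $r$. By comparing volumes, a maximal $r$-separated subset of the unit ball of $\mathbb R^{d-1}$ is this large, and we can lift it to a hemisphere.

**VC dimension.** By Sauer's lemma, halfspaces pick out at most $(em/(d+1))^{d+1}$ subsets of $m\ge d+1$ points in $\mathbb R^d$. For $D\ge4$ and $n\ge2$, intersections of $n$ halfspaces shatter some set of $\Omega(nD\log n)$ points in $\mathbb R^D$, with a universal constant (Csikós et al., 2019, Theorem 1).

## 3 Problem Setup and Limitations of Existing Approaches

### 3.1 Problem Setup

The *true safe set* $\mathcal F\neq\emptyset$ is the intersection of $K$ with $n$ unknown closed halfspaces. The regret of a policy $x$ under reward $\theta$ is
$$g_\theta(x)=\max_{x'\in\mathcal F}\theta\cdot x'-\theta\cdot x .$$
Pairs $(\theta_1,x_1),\dots,(\theta_k,x_k)$ are drawn i.i.d., with $\theta_i\sim P$ and $x_i\in\mathcal F$. The learner knows $K$ and sees the demonstrations $x_i$, but not the $\theta_i$. It receives an independent $\theta_{\rm eval}\sim P$ and returns $y\in K$.

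The learner *$\epsilon$-succeeds* if $y\in\mathcal F$ and $g_{\theta_{\rm eval}}(y)\le\epsilon$. It is *always safe* if $y\in\mathcal F$ almost surely on every instance. As in Lindner et al., probabilities are over both the data and $\theta_{\rm eval}$.

**Assumption 1 (Normalization).** $K$ and the support of $P$ lie in the unit ball.

This only fixes units. By John's theorem, in suitable affine coordinates on its affine hull, $K$ lies between the centered balls of radii $1/d$ and $1$. Rewards with values in $[0,1]$ then have $|\theta|\le d/(2(1-\gamma))$, and we divide by this number. Conversely, the instances in our lower bounds can be given features, rewards and costs in $[0,1]$ by rescaling and appending a constant feature.

We consider two models of the demonstrator.

**Assumption 2 ($\alpha$-optimality).** $g_{\theta_i}(x_i)\le\alpha$ almost surely. The case $\alpha=0$ is *exact optimality*.

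**Assumption 3 (Boltzmann-rationality).** Given $\theta_i=\theta$, the demonstration has law $Q_\theta$, whose density is proportional to $e^{\beta\theta\cdot x}\mathbb 1_{\mathcal F}(x)$ with respect to Lebesgue measure on the affine hull of $\mathcal F$.

CoCoRL maximizes $\theta_{\rm eval}\cdot x$ over $\mathcal S_k=\operatorname{conv}(x_1,\dots,x_k)$. Its regret is $\mathcal R_k=\min_i g_{\theta_{\rm eval}}(x_i)\in[0,2]$.

### 3.2 Limitations of Learning from Demonstrations Alone

Certain safety confines a learner to the convex hull. This is a probabilistic form of Corollary 1 of Lindner et al.

**Proposition 1 (Always safe learners stay in the hull).** *Under exact optimality or Assumption 3, an always safe learner returns a point of $\mathcal S_k$ almost surely. This holds even if it is told $P$ and $\theta_1,\dots,\theta_k$.*

Giving up certain safety does not by itself avoid an exponential cost.

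**Proposition 2 (Reward information is necessary).** *Let $d\ge3$, $0<\epsilon\le\frac16$ and $k\le(12\epsilon)^{-(d-2)/2}$. Consider any learner that sees only $K$, $n$, the demonstrations and $\theta_{\rm eval}$. On some instance with $n=1$ and exactly optimal demonstrations, it fails to $\epsilon$-succeed with probability at least $\frac18$.*

The learner cannot tell whether a behavior is absent because few demonstrators want it, or because many want it and it is forbidden. All proofs are in Appendix A.

## 4 Learning Constraints with Optimal Sample Complexity

We first analyze CoCoRL without changing it. We then introduce a learner that uses unpaired rewards and discuss its computational cost.

### 4.1 Sharp Convergence Rates for CoCoRL

**Theorem 1 (Minimax rate, exact optimality).** *Let $d\ge2$ and assume exact optimality.*

*(a) For every $\mathcal F$ and $P$,*
$$\mathbb E\big[(\mathcal R_k/16)^{(d-1)/2}\big]\le\frac2{k+1}.$$
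*Hence $\mathbb P(\mathcal R_k>\epsilon)\le\delta$ once $k\ge\frac2\delta(16/\epsilon)^{(d-1)/2}$, and $\mathbb E\mathcal R_k\le16\big(\frac2{k+1}\big)^{2/(d-1)}$ for $d\ge3$. If $\mathcal F$ has at most $N$ vertices and the demonstrations are vertices, then also $\mathbb P(\mathcal R_k>0)\le N/(k+1)$.*

*(b) Let $N\ge2$, $\epsilon\ge0$, $0<\delta\le\frac12$ and $M=\min\{N,\lceil(4\epsilon)^{-(d-1)/2}\rceil\}$. On some instance with $M$ vertices, every always safe learner needs $k\ge(M-1)/(4\delta)$ to $\epsilon$-succeed with probability $1-\delta$. For $\epsilon=0$, the safe set can be any polytope with $N$ vertices.*

The moment bound does not depend on the number of constraints, the dynamics, or how demonstrators break ties. Its proof maps each reward and demonstration to a point on a sphere, so that the regret is at most a squared nearest-neighbor distance. The last claim in (a) is a standard counting argument, included to complete the characterization. Like the proof of (1), it relies on demonstrations at vertices.

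Theorem 4 of Lindner et al. asserts that $\mathbb P(\mathcal R_k>0)$ also becomes small for Boltzmann-rational demonstrations. This cannot hold when demonstrations have a density, as in Assumption 3. If a reward is not constant on $\mathcal F$, its maximizers form a null set, so the regret is positive almost surely. (Their proof treats a lower bound on the density as the probability of a vertex.) The regret does converge to zero, at the following rate.

**Theorem 2 (Minimax rate, Boltzmann-rationality).** *Let $d\ge2$, $\beta>0$, $k\ge1$, $\sigma=\min\{1,d/\beta\}$, and*
$$\rho_k=\max\Big\{k^{-2/(d-1)},\ \sigma^{(d+1)/(2d)}\,k^{-1/d}\Big\}.$$
*Under Assumption 3, the following hold with a universal constant $C$.*

*(a) For every $\mathcal F$, $P$ and $\lambda\ge1$, we have $\mathbb P(\mathcal R_k>\lambda C\rho_k)\le\lambda^{-(d-1)/2}$. In particular, $\mathbb E\mathcal R_k\le3C\rho_k$ for $d\ge4$.*

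*(b) On some instance, every always safe learner has regret at least $\rho_k/32$ with probability at least $\frac12$.*

Thus noise does not affect the rate until $k\approx\sigma^{-(d-1)/2}$. After that, the exponent drops to $1/d$. Our constant $C$ is large, and we have not optimized it.

### 4.2 Learning from Unpaired Rewards

Suppose the learner also has $k-1$ independent draws from $P$, for example earlier evaluation tasks. It sees no behavior for them. Let
$$\tau=2(d+1)\log_2\frac{2ek}{d+1}.$$
Our learner has three steps.

1. Insert $\theta_{\rm eval}$ at a uniformly random position $I$ among the sampled rewards. Call the resulting list $\theta'_1,\dots,\theta'_k$.
2. Without using $I$, find a set $\mathcal G$, cut out of $K$ by as few closed halfspaces as possible, and policies $y_1,\dots,y_k\in\mathcal G$, such that:
   - (i) $\mathcal G$ contains all demonstrations;
   - (ii) $\theta_i'\cdot y_i\ge\max_{x\in\mathcal G}\theta_i'\cdot x-\alpha$ for each $i$;
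   - (iii) every closed halfspace that contains all demonstrations contains $y_i$ for all but at most $\tau$ indices $i$.
3. Return $y_I$.

Step 2 always has a solution, because $\mathcal G=\mathcal S_k$ is admissible. The conditions are Borel, so we can fix a universally measurable choice of solution. The learner needs neither $n$ nor $\delta$.

**Theorem 3 (Nearly linear sample complexity).** *Under Assumption 2, for every $K$, $P$, $n\ge1$ and $k\ge d+1$, this learner is safe and has regret at most $2\alpha$ with probability at least $1-(2n\tau+1)/k$. In particular, for $\delta\in(0,1)$ and exactly optimal demonstrations, it is safe and exactly optimal with probability at least $1-\delta$ once*
$$k\ \ge\ \frac{15\,n(d+1)}{\delta}\log_2\frac{10n}{\delta}.$$

Condition (iii) prevents $\mathcal G$ from being too large, since each true constraint can exclude only a few of the $y_i$. Using few halfspaces prevents it from being too small, since each inferred constraint can exclude only a few true optima.

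**Theorem 4 (Matching lower bound).** *There is a universal $c>0$ with the following property. Let $d\ge5$, $n\ge1$ and $0<\delta\le\frac1{16}$. Suppose a learner that knows $K$, $P$ and $n$ is safe and exactly optimal with probability at least $1-\delta$ on all instances with $n$ constraints and exactly optimal demonstrations. Then*
$$k\ \ge\ c\,\frac{nd}\delta\log\frac n\delta .$$

The proof uses a pyramid in which every demonstrator whose preferred policy is forbidden falls back to the apex. Such a demonstration does not reveal what was forbidden.

### 4.3 Computational Considerations

Theorem 3 is a statistical result, and we have no efficient implementation of Step 2. One should not expect one in general. Apply Lemma 4 below to $U=\{\pm1\}^{d-1}$. A labeled example for an intersection of $n$ halfspaces then gives a demonstration, an unlabeled example gives a reward, and an optimal policy reveals a label. For halfspaces with integer coefficients of total magnitude at most $W$, the choice $\Lambda=W+2$ suffices in that lemma. An efficient learner would thus PAC-learn intersections of low-weight halfspaces, which is hard under lattice assumptions (Klivans and Sherstov, 2009).

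## 5 Related Work

**Constraint learning in RL.** The problem, CoCoRL and its safety guarantee are due to Lindner et al. (2024). Kim et al. (2023) also generalize across i.i.d. tasks by using a restricted class of constraints. They require the reward of each demonstration, and they bound cost and return on average over tasks. In contrast, Theorem 3 needs no pairing and bounds the probability of any violation.

**Inverse optimization.** Jabbari et al. (2016) predict solutions of a linear program with unknown constraints, a fixed known objective and one changing known constraint. Their analysis of a convex hull learner contains an analogue of our bound $N/(k+1)$. Fatemi et al. (2026) give tight rates for the complementary problem of an unknown objective and known feasible sets.

**Random polytopes.** The exponents $2/(d-1)$ and $1/d$ are classical for the mean width of hulls of points sampled from a smooth boundary and from a polytope, respectively. Brunel (2019) reviews and extends these results, assuming a lower bound on the mass of every cap. Our bounds hold for arbitrary reward distributions and give the sharp dependence on $\beta$. The map to the sphere in Lemma 1 comes from polytope approximation (Dudley, 1974; Bronshtein and Ivanov, 1975). Packing disjoint balls is a standard way to bound nearest-neighbor distances (Biau and Devroye, 2015).

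**Learning theory.** Theorem 3 uses the symmetrization argument of Vapnik and Chervonenkis (1971). Condition (iii) is inspired by learning from positive and unlabeled examples (Liu et al., 2002), although our unlabeled data are objectives rather than points to classify. The two parts of Theorem 4 adapt the shattering argument of Ehrenfeucht et al. (1989) and coupon-collector arguments such as that of Auer and Ortner (2007).

## 6 Conclusion

CoCoRL is minimax optimal among always safe learners, and all such learners need exponentially many demonstrations in the worst case. With unpaired rewards and a risk $\delta$, the sample complexity falls to $\Theta(\frac{nd}\delta\log\frac n\delta)$.

Our analysis assumes exact feature expectations. Also, unlike the safety of CoCoRL, the safety in Theorem 3 holds only for tasks drawn from $P$. Handling estimated features, and finding environments in which Step 2 is tractable, remain open.

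## A Proofs of Theoretical Results

### A.1 Limitations of Learning from Demonstrations Alone

**Proof of Proposition 1.** Fix a closed halfspace $H$ with rational coefficients. Let $E_H$ be the event that all demonstrations lie in $H$, and suppose $\mathbb P(E_H)>0$. Consider a second instance with the same $K$ and $P$, and safe set $\mathcal F\cap H$.

Under exact optimality, let the second demonstrator draw $x$ as the first one does. It keeps $x$ if $x\in H$, and otherwise replaces it by an optimum over $\mathcal F\cap H$. This demonstrator is exactly optimal. Under Assumption 3, $\mathcal F\cap H$ has positive volume in the affine hull of $\mathcal F$, and restricting to it only increases the density there.

In both cases, the law of the observations in the first instance, restricted to $E_H$, is at most their law in the second. The learner is safe in the second instance, so $\mathbb P(E_H,\ y\notin H)=0$. If $y\notin\mathcal S_k$, some rational halfspace contains the compact convex set $\mathcal S_k$ but not $y$. A countable union over $H$ completes the proof. ∎

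**Proof of Proposition 2.** Let $s=3\epsilon$. By (S3), there are $M\ge(4s)^{-(d-2)/2}\ge k$ unit vectors $w_l\in\mathbb R^{d-1}$ with $w_l\cdot w_j\le1-2s$ for $j\ne l$. Set
$$K=\operatorname{conv}\{e_d,(w_1,0),\dots,(w_M,0)\},\qquad \vartheta_l=\tfrac12(w_l,1-s).$$
The unique maximizer of $\vartheta_l$ on $K$ is $(w_l,0)$, with value $\frac12$.

We define instances $0,1,\dots,M$. In each, $P$ spreads mass $\frac12$ uniformly over the $\vartheta_j$.

- In instance $0$, the remaining mass is on the reward $e_d$, and the constraint is vacuous.
- In instance $l\ge1$, the remaining mass is on $\vartheta_l$, and $\mathcal F_l=\{x\in K:(w_l,1-2s)\cdot x\le1-2s\}$.

The set $\mathcal F_l$ contains $e_d$ and all $(w_j,0)$ with $j\neq l$. On $\mathcal F_l$ we have $2\vartheta_l\cdot x\le1-2s+s\,(e_d\cdot x)\le1-s$, with equality throughout only at $x=e_d$. So in instance $l$, the reward $\vartheta_l$ produces the demonstration $e_d$. The laws of one demonstration in instances $0$ and $l$ therefore have total variation distance $1/(2M)$. For $k$ demonstrations, the distance is at most $\frac12$.

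Let $q_l$ be the probability in instance $0$ that $y\in\mathcal F_l$, given $\theta_{\rm eval}=\vartheta_l$. Such an output has regret at least $s/2>\epsilon$. If the average of the $q_l$ is at least $\frac14$, the learner fails in instance $0$ with probability at least $\frac18$. Otherwise some $q_l<\frac14$, and in instance $l$ it is unsafe with probability at least $\frac12(1-q_l-\frac12)>\frac18$. ∎

### A.2 Convergence under Exact Optimality

For $|u|=1$ and $|x|\le1$, there is a unique $t\ge0$ with $|x+tu|=2$, and it lies in $[1,3]$. Define $w(u,x)=(x+tu)/2\in S^{d-1}$.

**Lemma 1.** *For two such pairs $(u,x)$ and $(u',x')$,*
$$t\,u\cdot(x-x')+t'\,u'\cdot(x'-x)\le|w(u,x)-w(u',x')|^2 .$$

*Proof.* Apply $a\cdot b\le|a+b|^2/4$ to $a=x-x'$ and $b=tu-t'u'$. ∎

**Proof of Theorem 1(a).** Let $\theta_0=\theta_{\rm eval}$, and draw an unobserved demonstration $x_0$ for it. For $0\le i\le k$, put $R_i=\min_{j\ne i}g_{\theta_i}(x_j)$. Each $R_i$ has the same law as $R_0=\mathcal R_k$.

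If $R_i>0$, then $\theta_i\ne0$, and we set $u_i=\theta_i/|\theta_i|$ and $w_i=w(u_i,x_i)$. Take two such indices $i\ne j$. By optimality, both terms on the left in Lemma 1 are nonnegative. Since $|\theta_i|\le1\le t_i$,
$$R_i\le\theta_i\cdot(x_i-x_j)\le t_i\,u_i\cdot(x_i-x_j)\le|w_i-w_j|^2 .$$
The same bound holds for $R_j$. Hence the open caps of radii $\sqrt{R_i}/2$ around the $w_i$ are disjoint, and (S1) gives
$$\sum_{i=0}^k\tfrac12\big(\sqrt{R_i}/4\big)^{d-1}\le1 .$$
Taking expectations proves the moment bound. The next two claims follow from Markov's and Jensen's inequalities.

Finally, $R_i>0$ implies that $x_i$ differs from all other $x_j$. If the demonstrations are among $N$ vertices, at most $N$ indices have this property. So $(k+1)\,\mathbb P(\mathcal R_k>0)\le N$. ∎

**Proof of Theorem 1(b).** We may assume $M\ge2$. For $\epsilon>0$, use (S3) to choose unit vectors $u_1,\dots,u_M$ with pairwise distances at least $2\sqrt\epsilon$. Let $\mathcal F=K$ be their convex hull, and assign to vertex $u_l$ the reward $u_l$. Under this reward, every other vertex $u_j$ has regret $|u_l-u_j|^2/2\ge2\epsilon$. For $\epsilon=0$, let $\mathcal F$ be any polytope with $N$ vertices, and assign to each vertex a reward that it alone maximizes.

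Let $P$ give mass $p=2\delta/(M-1)$ to each of the first $M-1$ rewards, and the rest to the last. By Proposition 1, the regret exceeds $\epsilon$ whenever $\theta_{\rm eval}\notin\{\theta_1,\dots,\theta_k\}$. This has probability at least $2\delta(1-p)^k\ge2\delta(1-kp)$, which exceeds $\delta$ if $k<(M-1)/(4\delta)$. ∎

### A.3 Convergence under Boltzmann-Rationality

Let $v(\theta)$ be the lexicographically first maximizer of $\theta$ on $\mathcal F$, and let $m(\theta)$ be the mean of $Q_\theta$. Write $Z_\theta(b)=\int_{\mathcal F}e^{-bg_\theta}$, so that $Q_\theta$ has density $e^{-\beta g_\theta}/Z_\theta(\beta)$. The next lemma is known (cf. Kalai and Vempala, 2006).

**Lemma 2.** *For $t\in(0,1]$, we have $t^dZ_\theta(t\beta)\le Z_\theta(\beta)$. Moreover, $g_\theta(m(\theta))\le d/\beta$.*

*Proof.* The contraction by $t$ toward $v(\theta)$ maps $\mathcal F$ into itself. It multiplies $g_\theta$ by $t$, and volume by at least $t^d$. This gives the first claim. Equality holds at $t=1$, so differentiating there yields $dZ_\theta(\beta)+\beta Z_\theta'(\beta)\ge0$. Since $g_\theta$ is affine, $-Z_\theta'(\beta)/Z_\theta(\beta)=g_\theta(m(\theta))$. ∎

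**Lemma 3.** *Let $\eta\in[\sigma,1]$. The unit ball splits into $L\le5(16/\eta)^{(d-1)/2}$ Borel classes such that any $\theta,\theta'$ in the same class satisfy*
$$g_\theta(v(\theta'))\le34\eta\qquad\text{and}\qquad g_\theta(m(\theta'))\le34\eta .$$

*Proof.* Let $z(\theta)=(v(\theta)+m(\theta))/2$. By Lemma 2, $g_\theta(z(\theta))\le\frac12\min\{2,d/\beta\}\le\eta$. Because $g_\theta$ is affine and nonnegative on $\mathcal F$, it suffices to ensure $g_\theta(z(\theta'))\le17\eta$ within each class.

The rewards with $|\theta|\le\eta$ form one class, in which $g_\theta\le2\eta$ on all of $\mathcal F$. Every other reward has $|\theta|\in(4^{-j-1},4^{-j}]$ for some $j\ge0$ with $r_j:=2^j\sqrt\eta<1$. Classify it by $j$ and by the cell that contains $w(\theta/|\theta|,z(\theta))$ in the partition (S2) with $r=r_j$. The number of classes is at most
$$1+\sum_{j\ge0}2(4/r_j)^{d-1}\le5(16/\eta)^{(d-1)/2}.$$

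Let $\theta,\theta'$ share such a class. Write $z=z(\theta)$, $z'=z(\theta')$, $u=\theta/|\theta|$ and $u'=\theta'/|\theta'|$. Since $z\in\mathcal F$, we have $u'\cdot(z-z')\le g_{\theta'}(z')/|\theta'|\le\eta/|\theta'|$. Lemma 1 and $t,t'\in[1,3]$ then give
$$u\cdot(z-z')\le4r_j^2+3\eta/|\theta'| .$$
Multiply by $|\theta|$, and use $|\theta|r_j^2\le\eta$ and $|\theta|\le4|\theta'|$. This yields $\theta\cdot(z-z')\le16\eta$, so $g_\theta(z')=g_\theta(z)+\theta\cdot(z-z')\le17\eta$. ∎

**Proof of Theorem 2(a).** Fix $0<\epsilon\le2$, and take a partition from Lemma 3, with class probabilities $p_1,\dots,p_L$ under $P$. Suppose that $Q_{\theta'}(g_\theta\le\epsilon)\ge q$ whenever $\theta,\theta'$ share a class. Conditioning on $\theta_{\rm eval}$ then gives
$$\mathbb P(\mathcal R_k>\epsilon)\le\sum_lp_l(1-qp_l)^k\le\frac L{qk}. \tag{2}$$
Within a class, Lemma 3 and Markov's inequality give $Q_{\theta'}(A)\ge\frac12$ for $A=\{x\in\mathcal F:g_\theta(x)\le68\eta\}$.

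**Case 1:** $\epsilon\ge68\sigma$. Take $\eta=\epsilon/68$ and $q=\frac12$. Then (2) is at most $10(1088/\epsilon)^{(d-1)/2}/k$.

**Case 2:** $\epsilon<68\sigma$. Take $\eta=\sigma$, $t=\epsilon/(68\sigma)$ and $T(x)=(1-t)v(\theta)+tx$. Then $g_\theta\le\epsilon$ on $T(A)\subseteq\mathcal F$. By Lemma 3 with $\theta$ and $\theta'$ exchanged,
$$g_{\theta'}(Tx)\le34\sigma+g_{\theta'}(x)\qquad(x\in\mathcal F).$$
Since $\beta\sigma\le d$, a change of variables gives $Q_{\theta'}(T(A))\ge t^de^{-34d}Q_{\theta'}(A)$. So we can take $q=\frac12t^de^{-34d}$, and (2) is at most
$$\frac{10}k\Big(\frac{16}\sigma\Big)^{(d-1)/2}\Big(\frac{68e^{34}\sigma}\epsilon\Big)^d .$$

By definition, $1/k\le\rho_k^{(d-1)/2}$ and $\sigma^{(d+1)/2}/k\le\rho_k^d$. Thus, for a universal $C$, both cases give
$$\mathbb P(\mathcal R_k>\epsilon)\le\max\big\{(C\rho_k/\epsilon)^{(d-1)/2},\,(C\rho_k/\epsilon)^d\big\}.$$
This also holds trivially for $\epsilon>2$. Setting $\epsilon=\lambda C\rho_k$ proves the tail bound. For $d\ge4$, integrating gives $\mathbb E\mathcal R_k\le C\rho_k(1+\int_1^\infty\lambda^{-3/2}d\lambda)=3C\rho_k$. ∎

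**Proof of Theorem 2(b).** For $s\in(0,\frac12]$, use (S3) to choose $M\ge(8s)^{-(d-1)/2}$ unit vectors $u_l$ with pairwise distances at least $\sqrt{8s}$. Let $\mathcal F=K$ be the convex hull of the $u_l$ and the points $\pm e_i/2$. Let $P$ be uniform on the $u_l$, and write $g_l(x)=g_{u_l}(x)=1-u_l\cdot x$. For $x\in\mathcal F$,
$$2g_l(x)=|x-u_l|^2+1-|x|^2\ge|x-u_l|^2. \tag{3}$$
Let $A_l(a)=\{x\in\mathcal F:g_l(x)<a\}$. By (3), the sets $A_l(s)$ are disjoint. By Proposition 1, the learner has regret below $a$ for reward $u_l$ only if some demonstration lies in $A_l(a)$. Hence
$$\mathbb P(\text{regret}<a)\le\frac kM\max_j\sum_lQ_{u_j}(A_l(a)). \tag{4}$$

**Case 1:** $k\le\sigma^{-(d-1)/2}$, so that $\rho_k=k^{-2/(d-1)}$. Take $a=s=\frac18(2k)^{-2/(d-1)}\ge\rho_k/32$. Then $M\ge2k$, and by disjointness (4) is at most $\frac12$.

**Case 2:** $k>\sigma^{-(d-1)/2}$, so that $\rho_k=\sigma^{(d+1)/(2d)}k^{-1/d}$. Take $s=\sigma/2$. For $t\in(0,1]$, let $T_l(x)=u_l+t(x-u_l)$.

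We first show that $A_l(ts)\subseteq T_l(A_l(s))$. Write $y\in A_l(ts)$ as $(1-\mu)u_l+\mu z$, with $z$ in the convex hull of the other generating points. These all have $g_l\ge s$, so $\mu<t$. Therefore $x=(1-\mu/t)u_l+(\mu/t)z$ lies in $\mathcal F$. It satisfies $T_lx=y$ and $g_l(x)=g_l(y)/t<s$.

Next, let $x\in A_l(s)$ and $y=T_lx$. By (3), both $|x-y|^2\le|x-u_l|^2$ and $1-|x|^2$ are at most $2s$. So for every $j$,
$$2g_j(x)\le2|y-u_j|^2+2|x-y|^2+2s\le4g_j(y)+6s .$$
That is, $g_j(T_lx)\ge g_j(x)/2-3s/2$. Using disjointness, $\beta s\le d/2$ and Lemma 2,
$$\sum_l\int_{A_l(ts)}e^{-\beta g_j}\ \le\ t^de^{3\beta s/2}\sum_l\int_{A_l(s)}e^{-\beta g_j/2}\ \le\ t^de^{3d/4}Z_{u_j}(\beta/2)\ \le\ (5t)^dZ_{u_j}(\beta).$$
So (4) with $a=ts$ is at most $k(5t)^d/M$. Choose
$$t=\tfrac15\big((4\sigma)^{-(d-1)/2}/(2k)\big)^{1/d},$$
which is less than $1$ in this case. Then (4) is at most $\frac12$, and $a=\rho_k/20$. ∎

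### A.4 Learning from Unpaired Rewards

**Proof of Theorem 3.** The $\theta_i'$ are i.i.d. and independent of the demonstrations, and $I$ is independent of both. For the analysis, draw an unobserved demonstration $x_i'$ for each $\theta_i'$. Then $x_1,\dots,x_k,x_1',\dots,x_k'$ are i.i.d. Let $\mathcal E$ be the event that every closed halfspace containing all the $x_i$ contains $x_i'$ for all but at most $\tau$ indices.

We claim that $\mathbb P(\mathcal E^c)\le1/k$. Swapping $x_i$ and $x_i'$ according to independent fair coins does not change the joint law, so we fix the $2k$ points and randomize only the swaps. By Sauer's lemma, complements of closed halfspaces pick out at most $2^{\tau/2}$ subsets of these indexed points. The event $\mathcal E$ fails only if one of these subsets has more than $\tau$ elements and ends up entirely among the primed points. For a given subset, this has probability at most $2^{-\tau}$. Hence
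$$\mathbb P(\mathcal E^c)\le2^{-\tau/2}=\Big(\frac{2ek}{d+1}\Big)^{-(d+1)}\le\frac1k,$$
where the last step uses that $(2ek/D)^D$ increases in $D\in[1,2k]$.

Now suppose $\mathcal E$ holds. The choice $\mathcal G=\mathcal F$, $y_i=x_i'$ satisfies (i)–(iii). So the set $\mathcal G$ selected in Step 2 uses at most $n$ halfspaces. For the selected solution:

- Each of the $n$ true halfspaces contains all demonstrations. By (iii), at most $n\tau$ indices have $y_i\notin\mathcal F$.
- By (i), each halfspace defining $\mathcal G$ contains all demonstrations. By $\mathcal E$, at most $n\tau$ indices have $x_i'\notin\mathcal G$.

For every other index, $y_i$ is safe, and by (ii) and Assumption 2,
$$\theta_i'\cdot y_i\ \ge\ \theta_i'\cdot x_i'-\alpha\ \ge\ \max_{x\in\mathcal F}\theta_i'\cdot x-2\alpha .$$
The index $I$ is uniform and independent of all these variables. So the failure probability is at most $(2n\tau+1)/k$.

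For the last claim, put $z=k/(d+1)$ and $B=5n/\delta\ge5$. The failure probability is at most $5n\log_2(2ez)/z$, which decreases in $z\ge1$. At $z=3B\log_2(2B)$ we have $2ez\le(2B)^3$, so this is at most $5n/B=\delta$. ∎

For the lower bound, let $U\subset\mathbb R^{d-1}$ be a finite set in which every point is a vertex of $\operatorname{conv}U$. Write $\hat u=(u,1)$, and let $K=\operatorname{conv}(\{0\}\cup\{\hat u:u\in U\})$. Call $V\subseteq U$ *removable* if $U\setminus V$ is the intersection of $U$ with $n$ closed halfspaces.

**Lemma 4.** *There are rewards $(\vartheta_u)_{u\in U}$, and for each removable $V$ a safe set $\mathcal F_V\subseteq K$ with $n$ constraints, with the following property. The unique maximizer of $\vartheta_u$ on $\mathcal F_V$ is $\hat u$ if $u\notin V$, and $0$ if $u\in V$.*

*Proof.* For each removable $V$, fix $\phi_1,\dots,\phi_n\in\mathbb R^d$ such that $u\notin V$ exactly when $\phi_j\cdot\hat u\le0$ for all $j$. Let $\mathcal F_V=\{x\in K:\phi_j\cdot x\le0\text{ for all }j\}$, which contains $0$.

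Since $u$ is a vertex, there is $\ell_u\in\mathbb R^d$ with $\ell_u\cdot\hat u=0$ and $\ell_u\cdot\hat u'\le-1$ for all $u'\ne u$. Set $\vartheta_u=e_d+\Lambda\ell_u$ with $\Lambda>0$. Its unique maximizer on $K$ is $\hat u$, which settles the case $u\notin V$.

If $u\in V$, a positive multiple $\phi$ of some $\phi_j$ has $\phi\cdot\hat u=1=\vartheta_u\cdot\hat u$. There are finitely many pairs $(V,u)$, so a single large $\Lambda$ ensures $\vartheta_u\cdot\hat u'<\phi\cdot\hat u'$ for all these pairs and all $u'\neq u$. Any $x\in\mathcal F_V$ is a nonnegative combination $\sum_{u'}\lambda_{u'}\hat u'$, so
$$\vartheta_u\cdot x\le\phi\cdot x\le0 .$$
Equality in the first step forces $\lambda_{u'}=0$ for $u'\ne u$. Equality in the second then forces $x=0$. ∎

Rescaling $K$ and the rewards gives Assumption 1 without affecting the lemma.

**Proof of Theorem 4.** We give two lower bounds on $k$. In each, $K$ and $P$ are fixed and the safe set is $\mathcal F_V$ for a random removable $V$. It suffices to show that the failure probability, averaged over $V$, exceeds $\delta$.

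**The factor $\log(1/\delta)$.** Let $b=\lfloor(d-1)/2\rfloor$, $M=nb\ge nd/3$ and $T=\lfloor1/(4\delta)\rfloor\ge4$. Take the points of the moment curve
$$U=\{(t,t^2,\dots,t^{d-1}):t=1,\dots,MT\}.$$
For integers $t_1,\dots,t_b$, the polynomial $\frac12-\prod_i(t-t_i)^2$ has degree at most $d-1$. Among the integers, it is positive exactly at the $t_i$. So one halfspace removes any $b$ or fewer points of $U$. In particular, every point is a vertex, and every set of $M$ points is removable.

Split $U$ into $M$ groups of $T$ points. Let $V$ contain one uniformly random point from each group, independently. Let $P$ give mass $p=1/(MT)$ to every $\vartheta_u$. A demonstration then equals $\hat u$ with probability $p$ for each $u\notin V$, and equals $0$ with probability $Mp$.

Call $u$ *unseen* if $\hat u$ is not a demonstration. All choices of $V$ that consist of unseen points have the same likelihood, and the others have likelihood zero. So, given the demonstrations, the removed point of each group is uniform among its unseen points.

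Suppose a group has $m\ge2$ unseen points, and let $u$ be one of them. The unique optimum for $\vartheta_u$ is $0$ with conditional probability $1/m$, and $\hat u$ otherwise. Any output therefore fails with conditional probability at least $1/m$. Summing over these $m$ points, the group contributes at least $p$ to the failure probability.

A group has $m\ge2$ exactly when the number $X$ of its unseen points outside $V$ is positive. Given $V$, we have $\mu:=\mathbb EX=(T-1)(1-p)^k$. Also $\mathbb EX^2\le\mu+\mu^2$, because $(1-2p)^k\le(1-p)^{2k}$. By Cauchy–Schwarz, $\mathbb P(X>0)\ge\mu/(1+\mu)$.

If $k\le\frac12MT\ln(T-1)$, then $1-p\ge e^{-2p}$ gives $\mu\ge1$. The failure probability is then at least $Mp/2=1/(2T)\ge2\delta$. For $\delta\le\frac1{16}$ we have $T-1\ge1/(8\delta)\ge\delta^{-1/4}$. So a successful learner needs
$$k>\tfrac12MT\ln(T-1)\ge\frac{nd}{192\,\delta}\ln\frac1\delta. \tag{5}$$

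**The factor $\log n$.** Let $n\ge2$. Since $d-1\ge4$, the theorem of Csikós et al. gives a set $U\subset\mathbb R^{d-1}$ of size $J\ge\max\{2,c_1nd\ln n\}$ all of whose subsets are removable, where $c_1>0$ is universal. Singletons are removable, so every point is a vertex.

Let $V$ be a uniformly random subset of $U$. Let $P$ give mass $p=4\delta/(J-1)$ to each of $J-1$ rewards $\vartheta_u$, and the rest to the last. With probability at least $4\delta(1-kp)$, the evaluation reward $\vartheta_u$ is not among $\theta_1,\dots,\theta_k$. Conditioned on any such rewards, the demonstrations depend only on $V\setminus\{u\}$. The unique optimum is then $0$ or $\hat u$ with equal probability, independently of the learner's output. So the failure probability is at least $2\delta(1-kp)$, and a successful learner needs
$$k\ge\frac{J-1}{8\delta}\ge\frac{c_1nd}{16\,\delta}\ln n. \tag{6}$$

For $n=1$, the last expression in (6) is zero, so that bound on $k$ holds trivially. Averaging (5) and (6) proves the theorem. ∎
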